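# A CHARACTERIZATION OF PROBABILISTIC INFERENCE WITH ANOMALIES

Claude

*Autonomous unpublished manuscript*

## Abstract

An inductive inference machine $\mathrm{BC}^a$-identifies a recursive function if almost all of its guesses compute the function with at most $a$ anomalies. Pitt proved that for $a=0$, probabilistic, team and frequency identification form a single hierarchy with breakpoints $1,1/2,1/3,\ldots$, and he conjectured the same for every $a$. We determine the probabilistic and team hierarchies for all $a$. The probabilistic hierarchy is discrete, and its breakpoints form a computable sequence of rationals. Each of its classes equals a team class with the same anomaly bound. Every inclusion among probabilistic and team classes, with arbitrary anomaly bounds, reduces to a covering problem for a finite weighted forest, and is decidable. For $a\ge1$ the number of breakpoints between $1/(n+1)$ and $1/n$ grows at least exponentially with $n$. The frequency hierarchy behaves differently: for $a\ge 1$ it is not discrete.

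## 1. Introduction

### 1.1. Overview

An inductive inference machine (IIM) reads the values of a recursive function and makes an infinite sequence of guesses at a program for it. There are three natural ways to ask less of such a machine. It may toss coins and succeed only with probability $p$. It may be replaced by a team, only part of which succeeds. Or only a fraction $p$ of its guesses may have to be right.

Pitt [8] showed that these relaxations agree. For the criteria EX and BC, and for $1/(n+1)<p\le 1/n$, probability $p$ and frequency $p$ are each worth exactly a team of $n$ machines of which one succeeds. He extended this to EX-identification with anomalies. The remaining case was $\mathrm{BC}^a$, and he conjectured that it behaves in the same way [8, Section 6]. The obstacle is that voting, on which the proof for BC rests, does not respect an anomaly bound: programs with $a$ anomalies each can elect a program with more.

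We characterize the power of randomization in this case. The results are as follows.

1. For each $a$ there is a computable sequence of rationals $1=p_1>p_2>\cdots$, tending to $0$, such that two probabilities give the same $\mathrm{BC}^a$ class exactly when they lie in the same interval $(p_{i+1},p_i]$ (Theorem 11).
2. Each of these classes equals the class of a finite team with success ratio $p_i$. No probability is lost and no anomaly is added (Theorem 11).
3. One algorithm decides all inclusions among team classes and probabilistic classes with rational probabilities, including those between different anomaly bounds (Theorem 12).
4. For $a\ge1$, the interval $(1/(n+1),1/n]$ contains at least $2^{\lfloor(2n+1)/3\rfloor}$ breakpoints, where the conjecture allows one. For example, $4/11$ is a breakpoint (Theorem 13).
5. For $a\ge1$, the frequency hierarchy has breakpoints $2/5,3/7,4/9,\ldots$, which accumulate at $1/2$ (Theorem 14).

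Thus discreteness, and the equivalence of coins with finite teams, survive the introduction of anomalies. The location of the breakpoints and the equivalence with frequency do not.

Our main tool is a normal form. Every team or probabilistic machine can be replaced by a *forecaster*, whose possible errors are described by a finite weighted forest. A team can simulate all forecasters over a forest exactly when the forest has a suitable cover. Discreteness then becomes a statement about fractional covering numbers.

The classes $\mathrm{BC}^a$ were studied by Case and Smith [3], teams by Smith [11], and frequency identification by Podnieks [10]. Apart from [8], the closest work is that of Daley [4], who found the tradeoff between anomalies and team size for BC teams with one successful member. Teams with several successful members are treated by Pitt and Smith [9] and by Jain and Sharma [5]. Kinber and Zeugmann [6] obtain Pitt's breakpoints for one-sided error. For Popperian finite identification, Ambainis [1] proved that the probability hierarchy is decidable and that teams match probabilistic machines. That work is our model for a structure theorem without a formula for the breakpoints; see also the survey [2].

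Several ideas below are borrowed. Patching a guess after its wrong values have been observed, and diagonalizing with self-describing functions, come from [3, 4]. Organizing a simulation by the total weight of observed errors extends an idea of [8]. Reducing team inclusions to finite combinatorial games is familiar from finite identification [7].

### 1.2. Notation

The letter $f$ ranges over total recursive functions, and $\sigma,\tau$ over finite sequences of natural numbers, with positions numbered from $0$. We write $f|_t$ and $\sigma|_t$ for the first $t$ entries. For two finite or infinite sequences, $\mathrm{dist}$ is the number of common positions at which they differ.

A program is *wrong* at $x$ if it halts there with a value other than $f(x)$, or other than $\sigma(x)$ when it is being compared with $\sigma$. An *anomaly* is an argument at which the program is wrong or diverges. "Almost all" means all but finitely many. Throughout, $a,b\in\mathbf N$ and $1\le m\le n$. Success probabilities and frequencies lie in $(0,1]$.

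### 1.3. Preliminary Definitions

An IIM is a total recursive map from finite sequences to programs. A probabilistic IIM also reads a sequence $\omega$ of fair coin flips. As in [8], its guess $M^\omega(f|_t)$ is always defined and depends only on the first $t$ flips. These conventions lose nothing. A slow machine can repeat its last guess or, in the case of frequency, cycle through a slowly growing initial part of its guesses.

**Definition 1:** $M$ $\mathrm{BC}^a$-*identifies* $f$ if $M(f|_t)$ has at most $a$ anomalies for almost all $t$. A set $U$ of recursive functions belongs to

- $\mathrm{BC}^a_{\rm team}(m,n)$ if there are $n$ IIMs such that each $f\in U$ is $\mathrm{BC}^a$-identified by at least $m$ of them;
- $\mathrm{BC}^a_{\rm prob}(p)$ if some probabilistic IIM $\mathrm{BC}^a$-identifies each $f\in U$ with probability at least $p$;
- $\mathrm{BC}^a_{\rm freq}(p)$ if there is an IIM $M$ such that, for each $f\in U$,
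$$\liminf_{r\to\infty}\ \tfrac1r\,\bigl|\{t<r: M(f|_t)\text{ has at most }a\text{ anomalies}\}\bigr|\ge p.$$

Choosing a team member at random, or taking the members in rotation, shows that
$$\mathrm{BC}^a_{\rm team}(m,n)\subseteq \mathrm{BC}^a_{\rm prob}(m/n)\cap \mathrm{BC}^a_{\rm freq}(m/n).\tag{1}$$
We call $p$ a *breakpoint* of a hierarchy if the class at $p$ differs from the class at every $q\in(p,1]$.

## 2. Weighted Forests and Forecasters

**Definition 2:** A *weighted forest* is a finite nonempty partial order $(T,\preceq)$ in which the predecessors of each node form a chain. It carries weights $D(u,v)\in\mathbf N\cup\{\infty\}$ for $u\prec v$, subject to
$$D(u,w)\ge D(v,w)\quad\text{whenever }u\prec v\prec w.\tag{2}$$
The roots are the minimal nodes. We put $D(u,v)=0$ when $v\preceq u$.

The *weight* of a chain $v_1\prec\cdots\prec v_r$ is $\sum_i D(v_i,v_{i+1})$. Chains may skip nodes. A set of nodes is *$a$-light* if every chain in it has weight at most $a$.

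An *$(m,n,a)$-cover* is a list of $n$ $a$-light sets such that each node lies in at least $m$ of them. The largest ratio $m/n$ of such a cover is denoted by $\pi_a(T)$.

Equivalently, $\pi_a(T)$ is the largest $p$ for which some random $a$-light set contains each node with probability at least $p$. This is a finite linear program. Its optimum is therefore attained, rational and computable.

For example, let $a\ge1$ and take a chain of $r\ge2$ nodes with all weights equal to $a$. The $a$-light sets are those with at most two nodes, so $\pi_a=2/r$.

**Definition 3:** A *$T$-forecaster* is an algorithm which, given $f|_t$, enumerates pairs $(u,\tau)$ with $u\in T$. We say that it *issues* these pairs at time $t$. It *succeeds on $f$ at the node $v$* if, for almost all $t$,

1. it issues at time $t$ pairs $(v,\tau)$ with $\tau$ arbitrarily long, and
2. for every pair $(u,\tau)$ issued at time $t$, the node $u$ is comparable with $v$ and $\mathrm{dist}(\tau,f)\le D(v,u)$.

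$\mathrm{FC}(T)$ is the family of sets $U$ for which some $T$-forecaster succeeds on each $f\in U$, at a node that may depend on $f$.

If $v$ is the successful node, the forecasts labelled $v$ are exact. Those labelled by predecessors of $v$ are also exact, but may be short or absent. Those labelled by successors may contain errors, within the limits set by the weights.

## 3. Relationship Between Forecasters, Teams, and Probabilistic IIMs

**Theorem 4:** $\mathrm{FC}(T)\subseteq \mathrm{BC}^a_{\rm team}(m,n)$ if and only if $T$ has an $(m,n,a)$-cover.

The two directions are proved in Sections 3.1 and 3.2. In Section 3.3 we convert teams and probabilistic machines into forecasters.

### 3.1. Team Simulation of Forecasters

For an $a$-light set $A$ and $u\in A$, let $e_A(u)$ be the greatest weight of a chain in $A$ that begins at $u$. Then $e_A(u)\le a$, and
$$e_A(v)\ge e_A(u)+D(v,u)\quad\text{for }v\prec u\text{ in }A.\tag{3}$$
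The "if" direction of Theorem 4 follows by applying the next lemma to each set of a cover.

**Lemma 5:** Given a $T$-forecaster and an $a$-light set $A$, there is an IIM that $\mathrm{BC}^a$-identifies every function on which the forecaster succeeds at a node of $A$.

**Proof:** The guess at time $t$ computes its values by building a sequence $g$, initially empty. It repeatedly searches for a pair $(u,\tau)$ issued at time $t$ such that
$$u\in A,\qquad |\tau|>|g|,\qquad \mathrm{dist}(g,\tau)\le e_A(u).$$
It then appends to $g$ the entries of $\tau$ beyond the end of $g$.

Suppose the forecaster succeeds at $v\in A$, and let $t$ be large. We claim that $\mathrm{dist}(g,f)\le e_A(v)$ at all times. A step with $u\preceq v$ appends only correct values. After a step with $u\succ v$, the sequences $g$ and $\tau$ have equal length, so (3) gives
$$\mathrm{dist}(g,f)\le e_A(u)+D(v,u)\le e_A(v).$$

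By the claim, every sufficiently long forecast $(v,\tau)$ is eligible, so no search fails. The guess is total and has at most $a$ anomalies. □

### 3.2. Covers Are Necessary

We first describe a forecaster that takes its instructions from its input. Regard each number as coding a bit together with a finite list of pairs $(u,z)$. Here $u\in T$, and $z$ is an index of an r.e. set of finite sequences.

At time $t\ge1$, the forecaster reads the list in $f(t-1)$. For each $(u,z)$ on the list, and each $\tau$ in the $z$th set with $|\tau|>t$, it overwrites the first $t$ entries of $\tau$ by $f|_t$ and issues the result with label $u$. Let $U_T$ be the set of recursive functions on which it succeeds.

Suppose $T$ has no $(m,n,a)$-cover, but each function in $U_T$ is $\mathrm{BC}^a$-identified by at least $m$ of $M_1,\ldots,M_n$. We derive a contradiction. The plan is to nest one construction for each node along a branch. Each construction forces an already damaged guess to converge on new arguments, and then damages it further.

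**Tasks.** An *assignment* gives an $m$-element set $S_u\subseteq\{1,\ldots,n\}$ to each node $u$ in its domain. It is *safe* if $\{u:i\in S_u\}$ is $a$-light for every $i$. A *task at $v$* is a safe assignment on the strict predecessors of $v$ that has no safe extension to all the nodes comparable with $v$.

Safe extensions to incomparable subtrees can be combined, since no chain meets two of them. This has two consequences:

- The empty assignment is a task at some root.
- If a task at $v$ is safely extended by a choice of $S_v$, the result is a task at some child of $v$.

Given a task at $v$ and a node $u\preceq v$, let $h_i(u)$ be the greatest weight of a chain that ends at $u$ and whose other nodes $u'$ have $i\in S_{u'}$.

**The construction.** We maintain a sequence $\sigma$, initially empty. It is modified by nested calls of the procedure below, and each call *publishes* some of its successive values. By the recursion theorem, the construction has an index for the set of sequences published by each call.

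To *append* is to add to $\sigma$ an entry with bit $0$ whose list gives the node and index of every open call. The new position is *owned* by the call that appends it. To *flip* a position is to change its bit.

A *record for $u$* is a pair $(i,r)$, with $r\le|\sigma|$, such that $M_i(\sigma|_r)$ is wrong at no fewer than $a+1-h_i(u)$ positions of $\sigma$. If a call at $v$ returns, it returns a record addressed to some $u\prec v$ with $i\in S_u$.

> **Call with a task at $v$.** Perform rounds $y=0,1,2,\ldots$, letting $S$ cycle through the $m$-element subsets of $\{1,\ldots,n\}$.
>
> 1. If some $i\in S$ has $h_i(v)>a$, store the record $(i,|\sigma|)$. Otherwise put $S_v=S$, which is safe, and make a call at a child where this assignment is a task. If the record it returns is addressed to $v$, store it. If not, return it at once.
> 2. Append one entry and publish $\sigma$.
> 3. For each stored record $(i,r)$ with $h_i(v)>0$, take the first $u\prec v$ such that $i\in S_u$ and $h_i(v)=h_i(u)+D(u,v)$. Run $M_i(\sigma|_r)$ for $y$ steps on each position $\ge r$ owned by this call. If it agrees with $\sigma$ at $\min(D(u,v),a+1)$ of them, flip exactly that many of these positions and return $(i,r)$, addressed to $u$.

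The flips in step 3 leave $\sigma|_r$ unchanged and create new wrong values, so the pair returned is a record for $u$. A subcall never changes a position that existed when it began. Stored records therefore remain valid while their call runs.

Begin with the task at a root. That call cannot return, so there is a deepest call $C$ that never returns. Let $v$ be its node. Then $C$ performs infinitely many rounds, and the sequences it publishes increase to a recursive function $f$.

**Claim:** The forecaster succeeds on $f$ at $v$.

**Proof:** Let position $t-1$ be appended after $C$ begins. The list in $f(t-1)$ includes $C$, and all its nodes are comparable with $v$. The calls enclosing $C$ publish nothing longer than $t$. The call $C$ publishes arbitrarily long initial segments of $f$, and nothing else.

Consider a listed call $C'$ at a node $w\succ v$, and a sequence $\tau$ that it publishes. A position $x$ with $t\le x<|\tau|$ is owned either by $C'$ or by a call inside $C'$ that returned before $\tau$ was published. So $\tau(x)\ne f(x)$ only if $C'$ flips $x$ on returning.

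If $C'$ flips anything, it flips at most $D(u,w)$ positions, where $u$ is the address of its record. Since $C$ never returns, $v\preceq u$. By (2), $D(u,w)\le D(v,w)$, as required. □

Hence $f\in U_T$, and the members of some $m$-element set $S$ all identify $f$. Every round of $C$ that uses $S$ stores a record $(i,r)$ with $i\in S$, and these values of $r$ tend to infinity. Choose such a record for which $M_i(f|_r)$ has at most $a$ anomalies.

If $h_i(v)=0$, the record shows that this guess has $a+1$ wrong values, which is impossible. So $h_i(v)>0$. But $C$ owns infinitely many positions, and the guess agrees with $f$ at almost all of them. Step 3 eventually makes $C$ return. This contradiction completes the proof of Theorem 4. □

### 3.3. Forecaster Simulation of Teams and Probabilistic IIMs

Suppose that late guesses of a machine have at most $c$ wrong values each. If we have already seen $c'$ wrong values of one late guess, it has at most $c-c'$ more. The following forest records such differences. In it the count $a+1$ stands for "more than $a$".

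For $0\le c'\le c\le a+1$ with $c'\le a$, put $c\ominus c'=c-c'$ if $c\le a$, and $c\ominus c'=\infty$ if $c=a+1$.

**Definition 6:** The nodes of $T(a,m,n)$ are the tuples $u=(x_1,\ldots,x_l;S)$, with $l\ge1$, such that

- $x_1\ge\cdots\ge x_l$ are distinct vectors in $\{0,\ldots,a+1\}^n$, compared coordinatewise, and
- $S$ is a set of $m$ coordinates on which $x_l\le a$.

A node precedes $u$ if its list of vectors is a proper prefix of that of $u$, or if it has the same list and a lexicographically earlier set. For $h\le l$, put
$$d_h(u)=\min_{i\in S}\bigl(x_h(i)\ominus x_l(i)\bigr).$$
If $v\prec u$ and $v$ has $h$ vectors, then $D(v,u)=d_h(u)$.

Condition (2) holds because the vectors decrease. The nodes whose set contains $i$ form an $a$-light set: along a chain of them, each weight is at most the drop in coordinate $i$ of the last vector, and that coordinate stays between $0$ and $a$. So $T(a,m,n)$ has an $(m,n,a)$-cover.

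**Theorem 7:**

1. $\mathrm{BC}^a_{\rm team}(m,n)=\mathrm{FC}(T(a,m,n))$.
2. From $a$ and rationals $0<q<p\le1$, one can compute $m$ and $n$ such that $m/n\ge q$ and $\mathrm{BC}^a_{\rm prob}(p)\subseteq \mathrm{BC}^a_{\rm team}(m,n)$.

By Theorem 4, it suffices in both parts to construct a $T(a,m,n)$-forecaster. We treat the parts together. In part 1, let $\omega$ be a uniformly random team member, and put $p=m/n$ and $q=(m-\frac12)/n$. In both parts put
$$\delta=\frac{p-q}{2a+6},\qquad K=\lfloor (a+1)/\delta\rfloor+1.$$
In part 2 choose $n>(a+2)^K/\delta$ and $m=\lceil qn\rceil$. Note that $m=\lceil qn\rceil$ holds in part 1 as well.

For $r\le t$, let $w_t(r,\omega)$ count the arguments below $t$ at which $M^\omega(f|_r)$ is seen to be wrong within $t$ steps. Define the random variables
$$E_{s,t}=\min\Bigl(a+1,\ \max_{s\le r\le t}w_t(r,\omega)\Bigr),\qquad E_s=\lim_{t\to\infty}E_{s,t}.$$
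Thus $E_s$ is the greatest number of wrong values of a guess made from time $s$ on, truncated at $a+1$. The variables $E_{s,t}$ are nondecreasing in $t$, and the variables $E_s$ are nonincreasing in $s$. We need a short list that contains a stable approximation to their double limit.

**Lemma 8:** From $f|_t$ one can compute random variables $e_1\ge\cdots\ge e_k$, with values in $\{0,\ldots,a+1\}$ and given by finite tables, such that $k\le K$ and $\Pr[e_l\ne e_{l+1}]\ge\delta$ for $l<k$. Moreover, for each $f$ there are numbers $j,s$ and an event $Z$ with $\Pr[Z]\le2\delta$ such that:

1. For almost all $t$, the list begins with the same $e_1,\ldots,e_j$.
2. Outside $Z$, we have $e_j=E_{s'}$ for all $s'\ge s$.

**Proof:** For $s\le t$, let $G_{s,t}=E_{s,t'}$, where $t'\in[s,t]$ is least such that
$$\lfloor 2^{s+1}\,\mathbf E[E_{s,t'}]/\delta\rfloor=\lfloor 2^{s+1}\,\mathbf E[E_{s,t}]/\delta\rfloor.$$
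For fixed $s$ these integers are nondecreasing and bounded. So $G_{s,t}$ is eventually a fixed variable $G_s\le E_s$, with $\mathbf E[E_s-G_s]\le\delta2^{-s-1}$. All values are integers. Hence, outside an event of probability at most $\delta$, we have $G_s=E_s$ for all $s$.

Put $F_{s,t}=\min_{s'\le s}G_{s',t}$. Scan $F_{0,t},\ldots,F_{t,t}$, keeping the first term and each term that differs from the last kept term with probability at least $\delta$. The kept terms form the list. Successive expectations drop by at least $\delta$, so $k\le K$.

Apply the same scan to the infinite sequence $F_s=\min_{s'\le s}G_{s'}$. Say it keeps $j$ terms, the last being $F_s$. Then property 1 holds, with $e_j=F_s$.

The events $F_{s'}\ne F_s$, for $s'\ge s$, increase with $s'$ and have probability less than $\delta$. Their union has probability at most $\delta$. Let $Z$ consist of this union and the exceptional event of the first paragraph. Outside $Z$ we have $e_j=F_{s'}=E_{s'}$ for $s'\ge s$. □

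**Proof of Theorem 7:** We describe the forecaster at time $t$, and then check that it succeeds.

*Rounding.* For each $l\le k$, divide $[0,1)$ into half-open intervals, one for each value of $(e_1,\ldots,e_l)$. Arrange them in lexicographic order, and give each the probability of its value as its length. These partitions refine one another. Let $(x_1(i),\ldots,x_l(i))$ be the value whose interval contains $(i-1)/n$. Then $x_l$ depends only on $e_1,\ldots,e_l$.

For every condition $Q$ on $l$-tuples,
$$\Bigl|\tfrac1n\,|\{i:Q(x_1(i),\ldots,x_l(i))\}|-\Pr[Q(e_1,\ldots,e_l)]\Bigr|<\delta.\tag{4}$$
In part 2, this holds because each of at most $(a+2)^K$ intervals contributes an error of at most $1/n$. In part 1, all lengths are multiples of $1/n$ and there is no error. By (4), the vectors $x_1\ge\cdots\ge x_k$ are distinct.

*The forecasts.* Let $\tau$ extend $f|_t$. Say that $\omega$ *$l$-supports* $\tau$ if there is an $r\le t$ such that

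- $e_l(\omega)\le w_t(r,\omega)\le a$, and
- $M^\omega(f|_r)$ halts and agrees with $\tau$ at every position of $\tau$ from $t$ on.

For each $l\le k$ and each node $u=(x_1,\ldots,x_l;S)$, the forecaster issues $(u,\tau)$ if
$$\Pr\bigl[\omega\ l\text{-supports }\tau\text{ and }e_h\ominus e_l\le d_h(u)\bigr]>2\delta\quad\text{for every }h\le l.\tag{5}$$
This condition is r.e. All nodes used at time $t$ lie on one chain.

Suppose now that $M$ identifies $f$ with probability at least $p$. Take $j,s,Z$ from Lemma 8, and consider only times at which $e_1,\ldots,e_j$ have settled.

*The successful node.* Let $\omega\notin Z$ be such that $M^\omega$ identifies $f$. Choose $s'\ge s$ so that its guesses from time $s'$ on have at most $a$ anomalies. Since $E_{s'}(\omega)=e_j(\omega)$, one of these guesses has exactly $e_j(\omega)\le a$ wrong values. For large $t$, all its anomalies lie below $t$ and all its wrong values have been seen. From then on, $\omega$ $j$-supports every initial segment of $f$ of length at least $t$.

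By continuity of measure, there is an event $H$ with $\Pr[H]>p-3\delta>2\delta$ on which this holds from one common time on.

For $h\le j$, let $c_h$ be the least $c\in\{0,\ldots,a,\infty\}$ such that $\Pr[H\text{ and }e_h\ominus e_j\le c]>2\delta$. The event
$$B_h=H\cap\{e_h\ominus e_j<c_h\}$$
has probability at most $2\delta$, and is empty if $c_h=0$. If $h<h'$ and $c_h=c_{h'}$, then $B_h\subseteq B_{h'}$. There are only $a+1$ nonzero values of $c_h$, so the union of the $B_h$ has probability at most $2(a+1)\delta$.

It follows that, with probability greater than $p-(2a+5)\delta=q+\delta$, we have $e_j\le a$ and $e_h\ominus e_j\ge c_h$ for all $h\le j$. By (4), at least $m$ coordinates of $x_1,\ldots,x_j$ satisfy the same inequalities. Let $S$ consist of $m$ of them, and put $v=(x_1,\ldots,x_j;S)$.

Then $d_h(v)\ge c_h$ for all $h\le j$. So at all large times $t$, condition (5) holds for $v$ and every initial segment of $f$ of length at least $t$. This is the first requirement of Definition 3.

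*The errors.* There are only finitely many programs $M^\omega(f|_r)$ with $r<s$. Take $t$ so large that each of them either has no wrong value from $t$ on, or has $w_t(r,\omega)>a$.

Let $(u,\tau)$ be issued at time $t$, where $u$ has $l$ vectors, and suppose $d=\mathrm{dist}(\tau,f)>0$. Since $\Pr[Z]\le2\delta$, we may choose $\omega\notin Z$ in the event of (5) for $h=\min(j,l)$.

The guess $M^\omega(f|_r)$ through which $\omega$ supports $\tau$ has at least $e_l(\omega)$ wrong values below $t$, and at least $d$ from $t$ on. By the choice of $t$, we have $r\ge s$. Therefore
$$e_j(\omega)=E_s(\omega)\ge\min\bigl(a+1,\ e_l(\omega)+d\bigr)>e_l(\omega).$$
This forces $l>j$, and then
$$d\le e_j(\omega)\ominus e_l(\omega)\le d_j(u)=D(v,u).$$
This is the second requirement of Definition 3. □

## 4. The Probabilistic Hierarchy

Theorem 7 replaces coins by a team at an arbitrarily small loss in the success ratio. We remove the loss by showing that the numbers $\pi_a(T)$ can accumulate only at $0$. Let $V_a$ be the set of all these numbers, as $T$ ranges over weighted forests.

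### 4.1. The Possible Covering Ratios

**Lemma 9:** From $a$ and a rational $\epsilon>0$, one can compute a finite set of rationals that contains $V_a\cap[\epsilon,1]$.

A forest with $\pi_a(T)\ge\epsilon$ can be arbitrarily deep, since weights may be zero. We show that an optimal random light set needs to be reconsidered only a bounded number of times along each branch.

**Proof:** Let $p=\pi_a(T)\ge\epsilon$. Replace all weights above $a$ by $a+1$. This does not change the $a$-light sets.

A *budget* is a map $e:T\to\{0,\ldots,a,\infty\}$ such that $e(u)\ge e(v)$ whenever $u\prec v$. It *serves* $v$ if $e(v)\le a$ and $e(u)\ge e(v)+D(u,v)$ for all $u\prec v$.

The nodes served by a budget form an $a$-light set. Conversely, let $A$ be $a$-light. Extend $e_A$ by giving each other node the value of its nearest predecessor in $A$, or $\infty$ if there is none. By (2) and (3), this is a budget serving $A$. So $p$ is the best probability with which a random budget can serve every node. Fix an optimal random budget $e$.

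*Marking.* We mark certain nodes, working away from the roots, and attach vectors to them. Let $v_1\prec\cdots\prec v_k$ consist of a marked node $v_k$ and all its marked predecessors. A budget *meets* the vector $(d_1,\ldots,d_k)$ at $v_k$ if
$$e(v_k)\le a\quad\text{and}\quad e(v_l)\ge e(v_k)+d_l\ \text{ for all }l\le k.$$

Mark each root, and attach the vector $(0)$ to it. For any other node $v$, let $v_1\prec\cdots\prec v_k$ be its marked strict predecessors, and consider the vector $(D(v_1,v),\ldots,D(v_k,v))$.

- If $e$ meets this vector at $v_k$ with probability at least $p$, leave $v$ unmarked and attach the vector to $v_k$.
- Otherwise mark $v$, and attach to $v$ this vector followed by $0$.

Let $R$ be the forest of marked nodes, each labelled by its set of vectors. Its *value* is the best probability with which a random budget on $R$ can meet every attached vector. The restriction of $e$ shows that the value is at least $p$.

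Conversely, extend any budget on $R$ to $T$ by copying the value of the nearest marked predecessor. By (2), the extension serves $v$ whenever the vector contributed by $v$ is met. So the value of $R$ is exactly $p$.

*The depth of $R$.* Let $v_1\prec\cdots\prec v_k$ be a branch of $R$, and put
$$\rho_j=(D(v_1,v_j),\ldots,D(v_{j-1},v_j),0,0,\ldots).$$
These sequences are distinct. For suppose $\rho_i=\rho_j$ with $i<j$. Since $e(v_{j-1})\le e(v_i)$, every budget that serves $v_i$ meets the vector of $v_j$ at $v_{j-1}$. Then $v_j$ would not have been marked.

Put $\mu_j=\mathbf E[\min(e(v_j),a+1)]$. This sequence is nonincreasing. If $D(v_l,v_j)\ge1$, then $\mu_l\ge\mu_j+\epsilon$, because $v_j$ is served with probability at least $\epsilon$.

Let $N_c$ count the indices $j$ with $\mu_j>a+1-c\epsilon$. For $j\le N_{c+1}$, all nonzero entries of $\rho_j$ lie among its first $N_c$ entries. Hence
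$$N_0=0,\qquad N_{c+1}\le(a+2)^{N_c}.$$
Since $N_c=k$ for $c>(a+1)/\epsilon$, the depth of $R$ is bounded by a computable function of $a$ and $\epsilon$.

*The width of $R$.* Suppose two roots, or two children of one node, head isomorphic labelled subtrees. Deleting one subtree does not change the value, since a budget on the other can be copied to it. Repeat until no such pair remains.

By induction on depth, there are only finitely many labelled forests of bounded depth with no such pair, and they can be listed. The value of each is the optimum of a rational linear program. These values form the required set. □

### 4.2. Relationship Between the Team and Probabilistic Hierarchies

A chain of $r$ nodes with infinite weights has $\pi_a=1/r$. Together with Lemma 9, this shows that $V_a$ is an infinite sequence
$$1=p_1>p_2>p_3>\cdots$$
tending to $0$. The sequence depends on $a$.

**Lemma 10:** $\mathrm{FC}(T)\subseteq \mathrm{BC}^a_{\rm prob}(p)$ if and only if $\pi_a(T)\ge p$.

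**Proof:** Sufficiency follows from Theorem 4 and (1). For necessity, take rationals $0<q<p'\le p$. By Theorem 7, $\mathrm{FC}(T)\subseteq \mathrm{BC}^a_{\rm team}(m,n)$ for some $m/n\ge q$. By Theorem 4, $\pi_a(T)\ge q$. Now let $q$ tend to $p$. □

**Theorem 11:** From $a$ and $i$ one can compute $p_i$, a weighted forest $T_i$, and integers $m_i,n_i$, such that $\pi_a(T_i)=m_i/n_i=p_i$ and the following hold.

1. For every real $p\in(p_{i+1},p_i]$,
$$\mathrm{BC}^a_{\rm prob}(p)=\mathrm{BC}^a_{\rm team}(m_i,n_i)=\mathrm{FC}(T_i).$$
2. $\mathrm{BC}^a_{\rm prob}(p_i)$ is properly contained in $\mathrm{BC}^a_{\rm prob}(p_{i+1})$.

**Proof:** Let $p\in(p_{i+1},p_i]$, and choose rationals with $p_{i+1}<q<p'\le p$. Theorem 7, applied to $q$ and $p'$, gives a forest $T$ with $\pi_a(T)\ge q$ and $\mathrm{BC}^a_{\rm prob}(p)\subseteq\mathrm{FC}(T)$. Since $\pi_a(T)\in V_a$, we must have $\pi_a(T)\ge p_i$.

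Take an $(m,n,a)$-cover of $T$ with $m/n=\pi_a(T)$. Then
$$\mathrm{BC}^a_{\rm prob}(p)\subseteq\mathrm{FC}(T)\subseteq \mathrm{BC}^a_{\rm team}(m,n)\subseteq \mathrm{BC}^a_{\rm prob}(m/n)\subseteq \mathrm{BC}^a_{\rm prob}(p_i)\subseteq \mathrm{BC}^a_{\rm prob}(p).$$
So all these classes are equal.

Part 2 follows from Lemma 10, applied to a forest with $\pi_a=p_{i+1}$. Since part 2 holds for every $i$, the equalities above force $m/n=p_i$. This proves part 1.

If $p$ is rational, take $p'=p$. Lemma 9 lets us compute a suitable $q$, and hence $T$, $m$ and $n$. We can then decide whether $p\in V_a$ by testing whether $p=m/n$. Applying this test to the finite sets of Lemma 9 lists $V_a$ in decreasing order. □

**Theorem 12:** $\mathrm{BC}^a_{\rm prob}(p)\subseteq \mathrm{BC}^b_{\rm prob}(q)$ if and only if every weighted forest $T$ with $\pi_a(T)\ge p$ has $\pi_b(T)\ge q$.

Moreover, there is an algorithm that decides inclusion between any two classes of the forms $\mathrm{BC}^a_{\rm team}(m,n)$ and $\mathrm{BC}^a_{\rm prob}(p)$, for rational probabilities and arbitrary anomaly bounds.

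**Proof:** The condition is necessary by Lemma 10. It is sufficient by Lemma 10 applied to the forest of Theorem 11.

For the algorithm, use Theorem 7 or Theorem 11 to write the class on the left as $\mathrm{FC}(T)$. If the class on the right is a team class, search for a cover and apply Theorem 4. Otherwise compute $\pi_b(T)$ and apply Lemma 10. □

When the simulating team may have no anomalies, the criterion has a closed form.

**Corollary:** $\mathrm{BC}^a_{\rm prob}(p)\subseteq \mathrm{BC}^0_{\rm team}(1,n)$ if and only if $n\ge\lfloor(a+1)/p\rfloor$.

**Proof:** Write $u\lhd v$ if $u\prec v$ and $D(u,v)\ge1$. This relation is transitive by (2), and its antichains are the $0$-light sets. If its longest chain has $r$ nodes, then $T$ can be covered by $r$ antichains and no fewer. An $a$-light set contains at most $a+1$ nodes of that chain, so $\pi_a(T)\le(a+1)/r$. Equality holds for a chain of $r\ge a+1$ nodes with all weights $1$. Now apply Theorems 4 and 11 and Lemma 10. □

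The same proof gives $V_0=\{1,1/2,1/3,\ldots\}$, in agreement with Pitt's theorem for BC.

### 4.3. The Number of Breakpoints

**Theorem 13:** For $a\ge1$ and $n\ge1$, the interval $(1/(n+1),1/n]$ contains at least $2^{\lfloor(2n+1)/3\rfloor}$ breakpoints of the hierarchy $\mathrm{BC}^a_{\rm prob}$.

**Proof:** Let $X=\{1/p:p\in V_a\}$. The number $1/\pi_a(T)$ is the least total mass of a family of $a$-light sets that covers each node with mass $1$. We may require mass exactly $1$, since subsets of light sets are light. By the example after Definition 2, $X$ contains $1,3/2,2,5/2,\ldots$.

We show that
$$\alpha,\beta\in X\ \text{ and }\ \alpha\le\beta\le\alpha+1\quad\Longrightarrow\quad(3+\alpha+\beta)/2\in X.\tag{6}$$
Take nodes $x\prec y\prec z$, with all three weights equal to $a$. Let $T_\alpha$ and $T_\beta$ be forests that require mass $\alpha$ and $\beta$. Make the roots of $T_\alpha$ children of $z$, and the roots of $T_\beta$ children of $y$. All weights from $x,y,z$ into these forests are infinite. Condition (2) holds.

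Consider a cover of total mass $W$, and let $\xi$ be the mass of the sets containing both $x$ and $y$. These sets, the sets containing $z$, and the sets meeting $T_\alpha$ form three disjoint families. Hence $W\ge\xi+1+\alpha$. The sets meeting $\{x,y\}$ have mass $2-\xi$ and avoid $T_\beta$. Hence $W\ge2-\xi+\beta$. Adding the two bounds gives $W\ge(3+\alpha+\beta)/2$.

To attain this bound, put $\xi=(1+\beta-\alpha)/2$, which lies in $[1/2,1]$. Give the sets
$$\{x,y\},\quad\{x,z\},\quad\{y,z\},\quad\{z\}$$
the masses $\xi$, $1-\xi$, $1-\xi$ and $2\xi-1$, and add an optimal cover of $T_\alpha$. The total mass is $(3+\alpha+\beta)/2$. The set $\{z\}$ and the cover of $T_\alpha$ together have mass $\beta$, and their nodes are incomparable with those of $T_\beta$. So an optimal cover of $T_\beta$ can be merged with them at no cost. This proves (6).

We claim that for $k\ge1$, $X$ contains every multiple of $2^{-k}$ that is at least $(3k-1)/2$. The case $k=1$ was noted above. Let $\gamma\ge(3k+2)/2$ be a multiple of $2^{-k-1}$. Round $\gamma-3/2$ down and up to multiples $\alpha,\beta$ of $2^{-k}$. Both lie in $X$ by induction, and (6) gives $\gamma\in X$.

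Taking $k=\lfloor(2n+1)/3\rfloor$ gives $2^k$ elements of $X$ in $[n,n+1)$. □

The choice $\alpha=1$, $\beta=3/2$ in (6) gives the breakpoint $4/11$.

## 5. Frequency Identification

A frequency machine resembles a team in which the successful members may change from one guess to the next. For $a=0$ this freedom is of no use [8]. With one anomaly it destroys discreteness.

**Theorem 14:** Let $a\ge1$ and $k\ge2$. Some set in $\mathrm{BC}^a_{\rm freq}(k/(2k+1))$ belongs to no class $\mathrm{BC}^a_{\rm freq}(q)$ with $q>k/(2k+1)$.

The construction damages a set of guesses, and then gives the opponent $k-1$ steps in which to move to an almost disjoint set. A step that is too large is punished at once. At frequencies above $k/(2k+1)$, the permitted steps are too small.

**Proof:** We use the coding and terminology of Section 3.2, with *levels* $0,\ldots,k+1$ in place of nodes. Level $k+1$ is outermost. Put
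$$R_j=\{j+1,\ldots,j+k\}\quad(0\le j\le k),\qquad R_{k+1}=\{1,\ldots,2k+1\}.$$

For $1\le i\le2k+1$ and $t\ge1$, let $g_{i,t}$ be the following program. Below $t$ it copies $f$. On $x\ge t$, it searches for a pair $(j,z)$ on the list in $f(t-1)$ with $i\in R_j$, and for a sequence $\tau$ in the $z$th r.e. set with $|\tau|>x$. It outputs the first value $\tau(x)$ found.

Let $U$ consist of the recursive $f$ such that, for almost all $t$, at least $k$ of the programs $g_{i,t}$ have at most $a$ anomalies. Listing these programs in order of $t$ shows that $U\in \mathrm{BC}^a_{\rm freq}(k/(2k+1))$.

Given an IIM $M$, we construct $f\in U$ on which $M$ has frequency at most $k/(2k+1)$.

*The construction.* Put $b_0=b_{k-1}=a$ and $b_k=a+1$, and put $b_j=0$ for $0<j<k-1$. A *record* now consists of a length $r$ and the sets $S_j,P_j$ computed for it so far. We write $\rho=r/(2k+1)$, and identify a number $s<r$ with the guess $M(\sigma|_s)$. The construction begins with a call at level $k+1$.

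> **Call at level $j$.** Perform rounds $y=0,1,2,\ldots$.
>
> 1. If $j=0$, store a new record of length $|\sigma|$. Otherwise make a call at level $j-1$ and store the record it returns. If that record is marked *final* and $j\le k$, return it at once.
> 2. Append one entry and publish $\sigma$. If $j=k+1$, begin the next round.
> 3. Consider each stored record, of length $r$, for which this call owns at least $ar+2a+1$ positions $\ge r$. Let $P_j$ be the first $ar+2a+1$ of them. Let $S_j$ be the set of guesses $s<r$ that, in $y$ steps per argument, agree with $\sigma$ at all but at most $a$ positions $\le\max P_j$. If some record has $|S_j|>k\rho$, take one such record to step 4. Otherwise begin the next round.
> 4. (*Early exit.*) If $1\le j\le k-1$ and $|S_{j-1}\cup S_j|\ge(k+1)\rho$, flip $a+1$ positions of $P_{j-1}$ at which all guesses in this union agree with $\sigma$. Mark the record final and return it.
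> 5. (*Regular exit.*) Otherwise flip $b_j$ positions of $P_j$ at which all guesses in $S_j$ agree with $\sigma$. Add $S_j,P_j$ to the record and return it.

For $j\ge 1$, each record is created during a subcall, so $P_{j-1}$ lies entirely below $P_j$. The positions needed in step 4 can be found: at most $a$ positions of $P_{j-1}$ have been flipped, and each of at most $r$ guesses is unconfirmed at no more than $a$ of the others. The same count applies in step 5. All flips made for a record are at positions $\ge r$, so its guesses do not change.

Let $C$ be the deepest call that never returns, and let $v$ be its level. The sequences published by $C$ increase to a recursive function $f$. The records stored by $C$ have lengths tending to infinity.

*$M$ fails on $f$.* Suppose $M$ has frequency greater than $k/(2k+1)$ on $f$. Then for large $r$, more than $k\rho$ of its first $r$ guesses have at most $a$ anomalies. If $v\le k$, step 3 eventually succeeds and $C$ returns. So $v=k+1$.

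Consider any record stored by $C$. If it is final, at least $(k+1)\rho$ of its guesses have $a+1$ wrong values.

Otherwise it made regular exits at all levels up to $k$. For $1\le j\le k-1$ we then have
$$|S_{j-1}\setminus S_j|=|S_{j-1}\cup S_j|-|S_j|<\rho.$$
Therefore $|S_0\cap S_{k-1}|>k\rho-(k-1)\rho=\rho$. A guess in this intersection has $2a>a$ wrong values in $P_0\cup P_{k-1}$, so it is not in $S_k$. Every guess in $S_k$ has $a+1$ wrong values in $P_k$. Again at least $(k+1)\rho$ guesses have more than $a$ anomalies.

In both cases at most $k\rho$ of the first $r$ guesses are acceptable. This happens for infinitely many $r$, a contradiction.

*$f$ belongs to $U$.* Let position $t-1$ be appended after $C$ begins, and consider the calls listed in $f(t-1)$. Those enclosing $C$ publish nothing longer than $t$, while $C$ publishes arbitrarily long initial segments of $f$. So $g_{i,t}$ is total for every $i\in R_v$.

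A wrong value of $g_{i,t}$ comes from a position $x\ge t$ that was published by a listed call and flipped afterwards. A position can be flipped only by its owner, or by its owner's parent in an early exit. Hence the flip was made either by the publishing call or in an early exit of its parent. It follows that:

- A regular exit of the listed call at level $j$ causes at most $b_j$ anomalies for $i\in R_j$, and none for other $i$.
- An early exit of that call affects only $i\in R_{j-1}\cup R_j$.

Suppose the listed call at level $j$ exits early. Then $v=k+1$, and no listed call above level $j$ flips anything. No listed call below level $j$ exits early, for then the call at level $j$ would have returned in step 1. Since $j\le k-1$, these lower calls cause at most $b_0=a$ anomalies. So the $k$ indices outside $R_{j-1}\cup R_j$ give acceptable programs.

Suppose no listed call exits early. For $i\in R_v$, the number of anomalies of $g_{i,t}$ is at most the sum of the $b_j$ with $j<v$ and $i\in R_j$. This sum is at most $a$ for the following $k$ indices:

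- if $v\le k-1$, all of $R_v$;
- if $v=k$, all of $R_k$, since $R_k\cap R_0=\emptyset$;
- if $v=k+1$, the indices outside $R_{k-1}\cup R_k$.

Hence $f\in U$. □

**Corollary:** $\mathrm{BC}^a_{\rm prob}(p)\subseteq \mathrm{BC}^a_{\rm freq}(p)$ for all $a$ and $p$. For each $a\ge1$ there is a $c<1/2$ such that the inclusion is proper for all $p\in(c,1/2)$.

**Proof:** The inclusion follows from Theorem 11 and (1). Let $c$ be the largest element of $V_a$ below $1/2$. For $c<p<1/2$,
$$\mathrm{BC}^a_{\rm prob}(p)=\mathrm{BC}^a_{\rm prob}(1/2)\subseteq \mathrm{BC}^a_{\rm freq}(1/2).$$
Now apply Theorem 14 with $k/(2k+1)\ge p$. □

## 6. Open Problems

Theorem 11 computes the probabilistic breakpoints, but gives no formula for them. The upper bound on their number from Lemma 9 is far above the lower bound of Theorem 13, and we do not know the true rate of growth.

We have not determined the whole frequency hierarchy. Podnieks conjectured that every decrease in frequency adds power, and Pitt refuted this for $a=0$. In view of Theorem 14, one may ask whether it holds on some interval once anomalies are allowed.
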